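\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\h}{\widehat}
\newcommand{\T}{\top}
\newcommand{\bt}{\boldsymbol{\beta}}
\newcommand{\hb}{\widehat{\boldsymbol{\beta}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\en}{\epsilon_n}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bf An Elementary Proof of the Threshold Expansion in\\[4pt]
Neyman--Pearson Linear Classification}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
In Neyman--Pearson linear classification by empirical utility maximization
(EUM), one sample determines both the feature combination and the threshold.
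The main theorem of \citet{huang26a} expands this threshold and the two
class-specific accuracies with remainder $o_p(n^{-2/3})$. Its proof draws on
cube-root asymptotics and a uniform Bahadur representation. We give a short,
self-contained proof. The error in the combination enters the remainders only
after multiplication by the error in the threshold, so a crude rate of about
$n^{-1/4}$ suffices. A single symmetrization bound delivers both this rate and
the expansions, and the remainder improves to $O_p(n^{-3/4}\log^{3/4}n)$. The
original argument tacitly takes the oracle combination to be a nondegenerate
maximizer. We make this requirement explicit and show by two counterexamples
that the theorem is false without it.

\medskip
\noindent KEY WORDS: Bahadur representation; Empirical utility maximization;
Relative deviation inequality; Second-order asymptotics; Symmetrization.

\section{Introduction}

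A Neyman--Pearson classifier must attain a given accuracy on one class, and is
judged by its accuracy on the other. For linear rules, \citet{huangsanda}
studied empirical utility maximization (EUM), which solves the sample version
of this constrained problem. \citet{huang26a} found that the EUM classifier
tends to miss the required accuracy, and proposed to correct its threshold.
The correction rests on Theorem~3 of that article, which expands the
threshold and the resulting accuracies up to $o_p(n^{-2/3})$.

The original proof, the only one known to us, has two substantial inputs.
One is the $n^{-1/3}$ rate of the estimated combination. It is taken from a
weak convergence result \citep[proposition~2]{huang26a} that builds on
\citet[theorems~3.1 and~3.5]{huangsanda} and belongs to the cube-root theory
of \citet{kim}. The other is a Bahadur representation at the estimated
combination, obtained by extending
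\citet[lemmas~3.2 and~3.3 and theorem~3.4]{huangsanda}.

Representations of the latter kind have a literature of their own. The
reduction of a quantile remainder to an empirical increment over a short
interval is due to \citet{bahadur}. For linear projections the interval
becomes a slab, and \citet{ahidar16} and \citet{ahidar26} obtained bounds that
are uniform in the direction, with sharper logarithmic factors than ours. We
use the same reduction and, like \citet{ahidar26}, deal with ties through the
two inequalities that define a sample quantile. Our bound on slabs is a
square-root form of the relative deviation inequality of \citet{vc}, proved
by their ghost-sample device; see \citet{anthony} and \citet{portier} for
related proofs. Bounding lost utility by uniform deviations is also classical,
and was carried out for Neyman--Pearson learning by \citet{cannon} and
\citet{scott}.

This article has two aims. The first is to show that these elementary devices
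already prove the theorem. The error of the estimated combination matters only
when a density at that combination is replaced by the density at the oracle,
and this density multiplies a quantity of order about $n^{-1/2}$. Since
$1/4+1/2>2/3$, the slow rate of classical learning theory is enough, much as
$n^{-1/4}$ rates are enough for nuisance estimates in semiparametric inference
\citep{newey}. We therefore need no local analysis of the empirical utility,
no chaining, and no limiting process. Apart from basic probability, the proof
uses only Hoeffding's inequality for random signs and the count of subsets cut
out by half-spaces.

The second aim is to settle the hypotheses. The four conditions listed in
\citet{huang26a} do not imply the $n^{-1/3}$ rate used in the original proof,
nor even consistency, and under those conditions alone the theorem is false.
We prove its conclusion whenever that rate, or a much slower one, holds, which
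covers every case in which the original argument is valid. We also derive a
sufficient rate from first principles when the oracle is a nondegenerate
maximizer.

Section~2 states the theorem and the three propositions that lead to it.
Section~3 presents the counterexamples, and Section~4 closes with comments on
scope. The Appendix contains all proofs.

\section{Threshold of the EUM classifier: an elementary analysis}

For class $d=0,1$, let $\bM_d\in\mathbb{R}^k$, $k\geq2$, be the feature
vector and $P_d$ its law. Write $F_d(t,\bb)=\Pr(\bb^\T\bM_d\leq t)$, and let
$f_d(t,\bb)$ be the derivative in $t$ where it exists. The rule that selects
class~0 when the score $\bb^\T\mathbf{x}$ is at most $t$ has accuracies
$\psi_0=F_0$ and $\psi_1=1-F_1$. Given a control level $\rho\in(0,1)$, put
\[
\tau(\bb)=\inf\{t:\psi_0(t,\bb)\geq\rho\},\qquad
\phi(\bb)=\psi_1\{\tau(\bb),\bb\}.
\]
Throughout, $\|\cdot\|$ is the $\ell_1$ norm. The oracle combination $\bt$
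maximizes $\phi$ on the unit sphere, and we abbreviate
$f_d^*=f_d\{\tau(\bt),\bt\}$.

The data are $n_d$ independent copies of $\bM_d$ for $d=0,1$, with
$n=n_0+n_1$. A hat on $P_d$, $F_d$, $\psi_d$, $\tau$ or $\phi$ indicates the
empirical version. An EUM combination is any $\hb$ with
\begin{equation}\label{near}
\|\hb\|=1,\qquad
\h\phi(\hb)\geq\max_{\|\bb\|=1}\h\phi(\bb)-o_p(n^{-2/3}).
\end{equation}
All rates will be expressed through
\[
\en=n^{-1/2}\log^{1/2}n .
\]

\subsection{Expansions at a general estimated combination}

The first four conditions are those of \citet{huang26a}.

\begin{condition}[Sample sizes]\label{c1}
The ratio $n_1/n_0$ has a limit in $(0,\infty)$.
\end{condition}

\begin{condition}[Identifiability and separation]\label{c2}
For each $\delta>0$, the supremum of $\phi(\bb)$ over unit vectors with
$\|\bb-\bt\|\geq\delta$ is less than $\phi(\bt)$.
\end{condition}

\begin{condition}[Quantile smoothness of class~0]\label{c3}
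The value $f_0^*$ is defined, and $f_0^*>0$.
\end{condition}

\begin{condition}[Distribution smoothness]\label{c4}
For each $d$, the columns of some $k\times(k-1)$ matrix $\bB_d$ complete $\bt$
to a basis, $E\|\bB_d^\T\bM_d\|<\infty$, and
$\partial^2\Pr(\bb^\T\bM_d\leq t\mid\bB_d^\T\bM_d)/\partial t^2$ exists and is
bounded by a constant for all $(t,\bb)$ near $\{\tau(\bt),\bt\}$.
\end{condition}

We need one probabilistic fact and one analytic fact. A \emph{slab} is a set
$\{\mathbf{x}:s<\bb^\T\mathbf{x}\leq t\}$, where $s=-\infty$ is allowed. Let
\[
\Delta_n=\max_{d=0,1}\ \sup_{\text{slabs }A}
\bigl|\h P_d(A)^{1/2}-P_d(A)^{1/2}\bigr| .
\]

\begin{prop}\label{slab}
Under Condition~\ref{c1}, $\Delta_n=O_p(\en)$.
\end{prop}

On the square-root scale, one bound serves for both large and small sets.
Indeed, factoring a difference of squares gives, for all $(t,\bb)$ and all
slabs $A$,
\begin{align}
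|\h F_d(t,\bb)-F_d(t,\bb)|&\leq2\Delta_n,\label{coarse}\\
|\h P_d(A)-P_d(A)|&\leq2\Delta_nP_d(A)^{1/2}+\Delta_n^2.\label{fine}
\end{align}

\begin{prop}\label{smooth}
Under Conditions~\ref{c3} and~\ref{c4}, there is a constant $C$ such that, for
all $\bb$ near $\bt$ and $h$ near $0$, we have $F_0\{\tau(\bb),\bb\}=\rho$ and
\[
\bigl|F_d\{\tau(\bb)+h,\bb\}-F_d\{\tau(\bb),\bb\}-f_d^*h\bigr|
\leq C|h|\,(|h|+\|\bb-\bt\|),\qquad d=0,1.
\]
\end{prop}

Both facts are uniform in $\bb$. They therefore apply to a combination that
depends on the data in an arbitrary way.

\begin{prop}\label{general}
Assume Conditions~\ref{c1}, \ref{c3} and~\ref{c4}. Let $\bb_n=\bt+o_p(1)$ and
$r_n=\en^{3/2}+\en\|\bb_n-\bt\|$. Then
\begin{equation}\label{g1}
\h\tau(\bb_n)-\tau(\bb_n)
=\bigl[\rho-\h\psi_0\{\tau(\bb_n),\bb_n\}\bigr]/f_0^*+O_p(r_n),
\end{equation}
and every random sequence $h_n=O_p(\en)$ satisfies
\begin{equation}\label{g2}
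F_d\{\tau(\bb_n)+h_n,\bb_n\}-F_d\{\tau(\bb_n),\bb_n\}
=f_d^*h_n+O_p(r_n),\qquad d=0,1.
\end{equation}
In addition,
\begin{equation}\label{g3}
\h\phi(\bb_n)-\phi(\bb_n)=O_p(\en).
\end{equation}
\end{prop}

Here $O_p(r_n)$ stands for $r_n$ times a sequence that is bounded in
probability. The first term of $r_n$ is $o(n^{-2/3})$, and the second asks
little of the combination.

\subsection{The case of the EUM combination}

To obtain a rate for $\hb$, the maximum of $\phi$ has to be nondegenerate.

\begin{condition}[Nondegenerate maximum]\label{c5}
(i)~$\Pr\{\bb^\T\bM_1\geq\tau(\bb)\}<\phi(\bt)$ for every unit vector
$\bb\neq\bt$. (ii)~For some $c>0$,
$\phi(\bt)-\phi(\bb)\geq c\|\bb-\bt\|^2$ for all unit vectors $\bb$ near
$\bt$.
\end{condition}

Part~(i) is identifiability with ties resolved in favor of class~1. It follows
from Condition~\ref{c2} whenever $\Pr\{\bb^\T\bM_1=\tau(\bb)\}=0$ for all unit
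$\bb$, for instance when $\bM_1$ has a density. Part~(ii) is the curvature
behind cube-root asymptotics. The limit in \citet[proposition~2]{huang26a} is
the maximizer of a Gaussian process with drift
$\mathbf{g}^\T\mathbf{H}\mathbf{g}/2$, where $\mathbf{H}$ is the Hessian of
$\phi$ in directions transverse to $\bt$. If $\mathbf{H}$ is nonsingular, it
is negative definite, and Taylor's formula with the scale invariance of $\phi$
yields~(ii). The companion article on risk minimization lists such a Hessian
assumption explicitly \citep[condition~4]{huang26b}. We do not need
$\mathbf{H}$ to exist.

\begin{theorem}\label{main}
Assume Conditions~\ref{c1}--\ref{c4}, and let
$\h t=\tau(\hb)+O_p(n^{-1/2}\log^{1/2}n)$ be any threshold. Define
$R_1,R_2,R_3$ by
\begin{align}
\h\tau(\hb)-\tau(\hb)
 &=\bigl[\rho-\h\psi_0\{\tau(\hb),\hb\}\bigr]/f_0^*+R_1,\label{t1}\\
\psi_0(\h t,\hb)-\rho&=f_0^*\{\h t-\tau(\hb)\}+R_2,\label{t2}\\
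\psi_1(\h t,\hb)-\phi(\hb)&=-f_1^*\{\h t-\tau(\hb)\}+R_3.\label{t3}
\end{align}
\begin{itemize}
\item[\rm(a)] If $\|\hb-\bt\|=o_p(n^{-1/6}\log^{-1/2}n)$, then each $R_j$ is
$o_p(n^{-2/3})$.
\item[\rm(b)] If Condition~\ref{c5} holds, then $\|\hb-\bt\|=O_p(\en^{1/2})$
and each $R_j$ is $O_p(n^{-3/4}\log^{3/4}n)$, hence $o_p(n^{-2/3})$.
\end{itemize}
\end{theorem}

With $R_j=o_p(n^{-2/3})$, equations (\ref{t1})--(\ref{t3}) are the three
assertions of \citet[theorem~3]{huang26a}. The bracket in~(\ref{t1}) appears
there with $\h\psi_0\{\tau(\bt),\bt\}$ subtracted and added back.

\begin{remark}
The proof of part~(b) is unchanged if the tolerance $o_p(n^{-2/3})$
in~(\ref{near}) is relaxed to $O_p(\en)$. The expansions thus hold for much
rougher solutions of the nonconvex EUM problem.
\end{remark}

\section{Role of the nondegeneracy condition}

Neither part of Condition~\ref{c5} can be deleted from Theorem~\ref{main}(b).
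To see this, take $k=2$, $\rho=1/2$, $n_0=n_1$, and $\bM_0$ standard bivariate
normal. In both of the following scenarios, $\bt=(1,0)^\T$.

\begin{description}
\item[\normalfont\it Scenario A (flat maximum).] $\bM_1=(Y,Z)^\T$, where $Y$
has a continuously differentiable density that vanishes outside $[1,2]$, and
$Z$ is an independent standard normal variable.
\item[\normalfont\it Scenario B (ties).] With probability $1/3$ each, $\bM_1$
equals $(1,0)^\T$, equals $(-1,0)^\T$, or is drawn from the normal law with
mean $(1,0)^\T$ and identity covariance.
\end{description}

\begin{prop}\label{counter}
Both scenarios satisfy Conditions~\ref{c1}--\ref{c4}. Scenario~A satisfies
Condition~\ref{c5}(i), yet $R_2$ is not $o_p(n^{-2/3})$ for some consistent
EUM combination and some admissible $\h t$. Scenario~B satisfies
Condition~\ref{c5}(ii), yet for every EUM combination there is an admissible
$\h t$ for which $R_3$ is not even $o_p(1)$.
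\end{prop}

\section{Discussion}

The expansions (\ref{t1})--(\ref{t3}) are accurate beyond order $n^{-2/3}$,
but they are not a cube-root phenomenon. By Proposition~\ref{general}, they
hold at any combination within $o_p(n^{-1/6}\log^{-1/2}n)$ of the oracle,
however it was computed. The maximizing property of $\hb$ is used only to
compare $\h\phi(\hb)$ with $\h\phi(\bt)$.

Cube-root theory remains the tool for a different question, namely the limit
law of $n^{2/3}[\h\psi_0\{\tau(\hb),\hb\}-\h\psi_0\{\tau(\bt),\bt\}]$. That
law governs the sign of the bias and the scaling of the correction in
\citet{huang26a}. It is not part of the theorem, and we have not addressed it.

\section*{Appendix: Technical details}

Two published facts are used. First, a sum $S$ of at most $N$ independent
symmetric signs satisfies $\Pr(|S|>yN^{1/2})\leq2e^{-y^2/2}$ for $y>0$
\citep{hoeffding}. Second, the sets $\{\mathbf{x}:\bb^\T\mathbf{x}\leq t\}$
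cut out at most $(N+1)^{k+1}$ subsets of any $N$ points in $\mathbb{R}^k$
\citep[chapter~13]{devroye}. We work on a complete probability space, so that
suprema over slabs are measurable.

\subsection*{Proof of Proposition~\ref{slab}}
Fix $d$, omit it from the notation, and put $m=n_d$. Let $\h P'$ be the
empirical law of a second, independent sample of size $m$, and let
$D=\sup_A|\h P(A)^{1/2}-\h P'(A)^{1/2}|$. For a fixed slab with $p=P(A)>0$,
\[
E|\h P'(A)^{1/2}-p^{1/2}|\leq p^{-1/2}E|\h P'(A)-p|\leq m^{-1/2},
\]
and the left side vanishes if $p=0$. Averaging the triangle inequality over
the second sample therefore gives
\[
E\sup_A|\h P(A)^{1/2}-P(A)^{1/2}|\leq m^{-1/2}+ED .
\]

For each $i$, toss a fair coin to decide whether the $i$th observations of the
two samples are swapped. This leaves the law of $D$ unchanged. Condition on
the $2m$ observations, so that only the coins are random. If $A$ contains
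$N\geq1$ of the observations, then $S=m\{\h P(A)-\h P'(A)\}$ is a sum of at
most $N$ independent symmetric signs, and
$\h P(A)^{1/2}+\h P'(A)^{1/2}\geq(N/m)^{1/2}$. Hence
\[
m^{1/2}|\h P(A)^{1/2}-\h P'(A)^{1/2}|\leq|S|/N^{1/2}.
\]
A slab is a difference of two half-spaces, so slabs cut out at most
$J=(2m+1)^{2k+2}$ subsets of the observations. By the union bound,
$\Pr(m^{1/2}D>y)\leq\min(1,2Je^{-y^2/2})$. Integration over $y$ yields
$ED=O(m^{-1/2}\log^{1/2}J)=O(\en)$, and Markov's inequality completes the
proof.\qed

\subsection*{Proof of Proposition~\ref{smooth}}
Fix $d$, and put $\bX=\bB_d^\T\bM_d$ and
$G(y)=\Pr(\bt^\T\bM_d\leq y\mid\bX)$. Write $\bb=a\bt+\bB_d\mathbf{v}$, where
$(a,\mathbf{v})$ is linear in $\bb$. Choose a ball $V$ about
$\{\tau(\bt),\bt\}$ on which Condition~\ref{c4} applies and $1/2\leq a\leq2$.
On $V$,
\[
\Pr(\bb^\T\bM_d\leq t\mid\bX)=G(y),\qquad y=(t-\mathbf{v}^\T\bX)/a .
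\]
As $(t,\bb)$ ranges over $V$, the point $y$ fills an interval whose length is
at least the radius $\ell$ of $V$. On this interval $|G''|$ is at most a
constant $L$, by Condition~\ref{c4}. Also $0\leq G'\leq1/\ell+L\ell$ there,
because by the mean value theorem $G'\leq1/\ell$ somewhere in each subinterval
of length $\ell$. Thus $F_d=E\,G(y)$ and $f_d=E\,G'(y)/a$. The map
$(t,\bb)\mapsto y$ is Lipschitz on $V$ with a constant proportional to
$1+\|\bX\|$, which is integrable. Hence $F_d$ and $f_d$ are Lipschitz on $V$.

In particular, $F_0\{\tau(\bt),\bt\}=\rho$ and
\[
F_0\{\tau(\bt)+u,\bb\}=\rho+f_0^*u+O(u^2+\|\bb-\bt\|).
\]
For a large constant $K$ and all $\bb\neq\bt$ near $\bt$, the right side is
below $\rho$ at $u=-K\|\bb-\bt\|$ and above $\rho$ at $u=K\|\bb-\bt\|$. So
$|\tau(\bb)-\tau(\bt)|\leq K\|\bb-\bt\|$, and $F_0\{\tau(\bb),\bb\}=\rho$ by
continuity. It follows that
$f_d\{\tau(\bb)+u,\bb\}=f_d^*+O(|u|+\|\bb-\bt\|)$. Integrate over $u$ from $0$
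to $h$.\qed

\subsection*{Proof of Proposition~\ref{general}}
We omit the argument $\bb_n$, and note that $r_n=o_p(\en)$. With probability
tending to one, Proposition~\ref{smooth} applies to $\bb_n$ and $h_n$. This
gives $F_0(\tau)=\rho$ and~(\ref{g2}). Up to sign, the left side of~(\ref{g2})
is the probability of a slab, and it is $O_p(\en)$. By~(\ref{fine}) and
Proposition~\ref{slab}, its empirical version differs from it by
$O_p(\en^{3/2})$. Thus, for every $h_n=O_p(\en)$,
\begin{equation}\label{incr}
\h F_0(\tau+h_n)=\h F_0(\tau)+f_0^*h_n+O_p(r_n).
\end{equation}

Put $u_n=(2\Delta_n+\en)/f_0^*$. Since $|\h F_0(\tau)-\rho|\leq2\Delta_n$,
equation~(\ref{incr}) shows that $\h F_0(\tau-u_n)<\rho<\h F_0(\tau+u_n)$ with
probability tending to one. Hence $\h\tau-\tau=O_p(\en)$. By the definition of
$\h\tau$,
\[
\h F_0(\h\tau-n^{-1})<\rho\leq\h F_0(\h\tau),
\]
and by~(\ref{incr}) both outer terms are
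$\h F_0(\tau)+f_0^*(\h\tau-\tau)+O_p(r_n)$. This proves~(\ref{g1}). Finally,
(\ref{coarse}) and~(\ref{g2}) give
$|\h\phi-\phi|\leq2\Delta_n+|F_1(\h\tau)-F_1(\tau)|=O_p(\en)$, which
is~(\ref{g3}).\qed

\subsection*{Proof of Theorem~\ref{main}}
If $\hb$ is consistent, Proposition~\ref{general} with $\bb_n=\hb$ and
$h_n=\h t-\tau(\hb)$ shows that each $R_j$ is
$O_p(\en^{3/2}+\en\|\hb-\bt\|)$. This proves~(a), and reduces~(b) to the rate
of $\hb$.

We first check consistency. By~(\ref{coarse}), (\ref{near}), and~(\ref{g3})
with $\bb_n=\bt$,
\[
\psi_0\{\h\tau(\hb),\hb\}\geq\rho-o_p(1),\qquad
\psi_1\{\h\tau(\hb),\hb\}\geq\h\phi(\bt)-o_p(1)\geq\phi(\bt)-o_p(1).
\]
So it suffices to show that $\bb_j\to\bt$ for every nonrandom sequence with
$\|\bb_j\|=1$, $\liminf\psi_0(t_j,\bb_j)\geq\rho$, and
$\liminf\psi_1(t_j,\bb_j)\geq\phi(\bt)$. Both $\rho$ and, by
Condition~\ref{c5}(i), $\phi(\bt)$ are positive, so $t_j$ is bounded. At any
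limit point $(t,\bb)$, Fatou's lemma gives
\[
\Pr(\bb^\T\bM_0\leq t)\geq\rho,\qquad\Pr(\bb^\T\bM_1\geq t)\geq\phi(\bt).
\]
The first inequality says that $t\geq\tau(\bb)$. The second then forces
$\bb=\bt$, by Condition~\ref{c5}(i).

Now~(\ref{g3}) applies to $\hb$ as well as $\bt$. By Condition~\ref{c5}(ii)
and~(\ref{near}), with probability tending to one,
\[
c\|\hb-\bt\|^2\leq\phi(\bt)-\phi(\hb)
=\h\phi(\bt)-\h\phi(\hb)+O_p(\en)\leq O_p(\en).
\]
Hence $\|\hb-\bt\|=O_p(\en^{1/2})$.\qed

\subsection*{Proof of Proposition~\ref{counter}}
Let $\Phi$ be the standard normal distribution function, and take
$\bB_0=\bB_1=\mathbf{e}=(0,1)^\T$. Then $\psi_0(t,\bb)=\Phi(t/\|\bb\|_2)$ and
$\tau(\bb)=0$. Conditions~\ref{c1} and~\ref{c3} hold, as does
Condition~\ref{c4} for $d=0$.

\emph{Scenario A.} Given $Z$, the class~1 score has distribution function
$F_Y\{(t-b_2Z)/b_1\}$ for $b_1>0$, where $F_Y$ is that of $Y$. So
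Condition~\ref{c4} holds. On the unit sphere, $\phi(\bb)=\Pr(b_1Y+b_2Z>0)$ is
continuous and equals~1 only at $\bt$. As $\bM_1$ has a density,
Conditions~\ref{c2} and~\ref{c5}(i) follow.

Let $\hb=(1-\delta_n,\delta_n)^\T$ with $\delta_n=1/\log n$. The largest $|Z|$
in the sample is $O_p(\log^{1/2}n)$, so with probability tending to one all
class~1 scores exceed $1/2$. Since $\h\tau(\hb)=o_p(1)$, we have
$\Pr\{\h\phi(\hb)=1\}\to1$, and~(\ref{near}) holds. Take $\h t=n^{-1/2}$.
Because $\|\hb\|_2=1-\delta_n+O(\delta_n^2)$,
\[
R_2=\Phi(n^{-1/2}/\|\hb\|_2)-1/2-f_0^*n^{-1/2}\sim f_0^*n^{-1/2}/\log n,
\]
which is not $o(n^{-2/3})$.

\emph{Scenario B.} Let $\bb$ be near $\bt$. Given that the second coordinate
of $\bM_1$ is zero, the score is $\pm b_1$, and its distribution function is
constant near $t=0$. Given any other value, the score is normal with variance
$b_1^2$. So Condition~\ref{c4} holds. For every unit $\bb$,
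\[
\phi(\bb)=\{I(b_1\neq0)+\Phi(\cos\theta)\}/3,
\]
where $\theta$ is the angle between $\bb$ and $\bt$. This gives
Conditions~\ref{c2} and~\ref{c5}(ii), and $\phi(\bt)<2/3$.

The lower medians $\h\tau(\mathbf{e})$ and $\h\tau(-\mathbf{e})$ have a
nonpositive sum and are almost surely nonzero, so one of them is negative. The
corresponding rule assigns both atoms, whose score is zero, to class~1. Hence
every EUM combination has $\h\phi(\hb)\geq2/3-o_p(1)$. Take
$\h t=\h\tau(\hb)$. It is admissible, since~(\ref{coarse}) gives
$|\Phi(\h t/\|\hb\|_2)-1/2|\leq2\Delta_n$ and so $\h t=O_p(\en)$. However,
\[
R_3\geq\h\phi(\hb)-2\Delta_n-\phi(\bt)+f_1^*\h t\geq2/3-\phi(\bt)-o_p(1),
\]
so $R_3$ does not tend to zero in probability.\qed

\end{document}
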